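# Bin packing with few bins and repeated sizes is W[1]-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** UNARY BIN PACKING with $k$ bins of capacity $B$ is W[1]-hard and lies in XNLP, but it is not known to be complete for any parameterized class. For every fixed $\delta>0$, we prove that it is in W[1] on instances where all but at most $k$ of the item sizes occur at least $B^\delta$ times. For $\delta\le 1/13$ this restriction is also W[1]-hard. The proof rests on a structure theorem that holds for all instances. If the items have total size $N$, then we can compute in polynomial time a family of item sets, independent of $k$, such that every achievable vector of bin loads is obtained by packing $f(k)$ of these sets as a whole, apart from at most $N^\delta$ items. Membership of the unrestricted problem in W[1] remains open.

## 1 Introduction

This paper asks how hard UNARY BIN PACKING is when the number of bins is the parameter. An instance consists of items with positive integer sizes, a capacity $B$, and a number $k$, with all numbers encoded in unary. We must decide whether the items fit into $k$ bins of capacity $B$. We write $N$ for the total size of the items.

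Dynamic programming solves the problem in time $N^{O(k)}$. Jansen, Kratsch, Marx and Schlotter [8] proved that it is W[1]-hard, and their theorem has become a standard starting point for reductions. Bringmann, Dürr and Węgrzycki [4] showed that the exponent must be linear in $k$ under the Exponential Time Hypothesis. That hypothesis has since been refuted (see [2] for an account), which makes the position of the problem among the parameterized classes more important.

This position is unknown. The dynamic program places the problem in XNLP, far above W[1]. Bodlaender, Hanaka and Otachi [3] proved XNLP-completeness for a generalization parameterized by pathwidth, and they single out the classification of UNARY BIN PACKING as an open problem.

The obstacle to membership in W[1] is that a bin may contain very many items. A reduction to CLIQUE must describe a packing by $f(k)$ choices from lists of polynomial length, and the degree of the polynomial may not depend on $k$. Our first result gives such a description for all but a few items.

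**Theorem 1.** *For every fixed rational $\delta>0$ there are a computable function $f$ and an algorithm that, given only the items, computes in time $N^{O(1)}$ a family $\mathcal D$ of item sets with the following property. For every $k$ and every assignment of the items to $k$ bins, there are an assignment $\beta$ with the same bin loads, a set $E$ of at most $N^\delta$ items, and sets $S_1,\dots,S_m\in\mathcal D$ with $m\le f(k)$, such that the sets $S_t\setminus E$ partition the items outside $E$ and $\beta$ puts each of them into a single bin.*

Here and below, the degree of a polynomial may depend on $\delta$ but not on $k$. For comparison, storing one packing for each load vector may take $N^{\Omega(k)}$ sets.

The exceptional set disappears when sizes are repeated, as in cutting stock instances. Call a size *rare* if it occurs fewer than $B^\delta$ times, and call an instance *$\delta$-repetitive* if it has at most $k$ rare sizes. We allow $k$ rare sizes so that bins of different capacities can be modelled by one large item each.

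**Theorem 2.** *For every fixed rational $\delta>0$,* UNARY BIN PACKING *restricted to $\delta$-repetitive instances is in* W[1]*, parameterized by the number of bins. For $\delta\le 1/13$ it is* W[1]*-complete.*

Thus no W[2]-hardness proof can produce only $\delta$-repetitive instances, unless W[1] = W[2]. For arbitrary instances we get a reduction with a larger clique.

**Corollary 1.** *For every fixed rational $\delta>0$ there is a computable function $g$ such that every instance of* UNARY BIN PACKING *can be transformed in FPT time into an equivalent instance of* CLIQUE *with clique size at most $g(k)N^\delta$.*

The closest earlier work concerns the structure of subset sums. Szemerédi and Vu [11] and Conlon, Fox and Pham [6] showed that the subset sums of polynomially dense sets are governed by progressions of bounded dimension. Chen, Mao and Zhang [5] combine such liftings with convex geometry to solve multidimensional SUBSET SUM; their exponent grows with the number of constraints. We also lift the items to a space of bounded dimension and separate them by hyperplanes. The new point is that this dimension does not depend on $k$, because an item has the same size in every bin. Abboud, Lewi and Williams [1] reduced $k$-SUM with suitably bounded numbers to CLIQUE, but there a solution has only $k$ items.

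We do not settle the unrestricted problem: Theorem 1 does not say how to describe $E$ by $f(k)$ choices. We can, however, conditionally exclude the other end of the known range. The following is a direct adaptation of Kane's algorithm for UNARY SUBSET SUM [9].

**Proposition 1.** UNARY BIN PACKING *can be solved in deterministic space $O(k\log(N+B))$. Hence it is not* XNLP*-hard under parameterized logspace reductions, unless* L = NL.

## 2 Packings made of few standard sets

This section proves Theorem 1, in a form that also covers repeated sizes. We may assume $\delta\le1$. Fix $\epsilon>0$ such that $8\epsilon\le\delta$ and $1/\epsilon$ is an integer.

Each item carries a *label* $x\in[n]=\{1,\dots,n\}$, and all items with label $x$ have size $a_x$. Different labels may have the same size. Let $P\ge2$ be an upper bound on $n$ and on all sizes, and put
$$W=\lceil P^\epsilon\rceil,\qquad M=W^6 .$$
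We say that $P$ is *large* if it exceeds a suitable computable function of $k$ and $\delta$.

### 2.1 Short relations and the family $\mathcal D$

A *relation* on vectors $\mathbf v_1,\dots,\mathbf v_r$ is a nonzero integer vector $z$ with $\sum_i z_i\mathbf v_i=\mathbf 0$. Its *length* is $\sum_i|z_i|$. A real function $y$ on these vectors is *$w$-linear* if $\sum_i z_i\,y(\mathbf v_i)=0$ for every relation of length at most $w$. Such functions are a variant of Freiman homomorphisms.

**Lemma 1.** *Let $K,c$ be positive integers and $d=(c+2)K/\epsilon$. If $P$ is large in terms of $K,c,\epsilon$, then any $d+1$ vectors in $\mathbb Z^K$ with entries of absolute value at most $P^c$ have a relation of length at most $W$.*

*Proof.* There are at least $(W/(d+1))^{d+1}>P^{(c+2)K}$ choices of integer coefficients in $[0,W/(d+1)]$. They give at most $(2WP^c+1)^K\le P^{(c+2)K}$ different sums. Subtract two choices with the same sum. □

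Let $h=3/\epsilon$ and $D=(h+2)^2/\epsilon$. For each label $x$ define
$$\mathbf c_x=(1,x,\dots,x^h),\qquad \mathbf p_x=(a_x,\mathbf c_x).$$
For large $P$, Lemma 1 shows that any $D+1$ of the vectors $\mathbf p_x$ have a relation of length at most $W$. Any $h+1$ of the vectors $\mathbf c_x$ are linearly independent, so Lemma 1 applied to the sizes gives the following. For any $h+1$ labels there are integers $z_x$ with
$$\sum_x|z_x|\le W,\qquad \sum_x z_xa_x=0,\qquad \sum_x z_x\mathbf c_x\ne\mathbf 0. \tag{1}$$

Putting an item with label $x$ into bin $j\in[k]$ has *cost* $j\,\mathbf c_x$. An assignment is *extremal* if its total cost is lexicographically smallest among all assignments of the same items with the same loads. The restriction of an extremal assignment to a subset of the items is again extremal.

Let $G$ be a nonempty set of at most $D$ labels. A label $x$ is *spanned* by $G$ if there is an identity
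$$z_0\mathbf p_x=\sum_{g\in G}z_g\mathbf p_g$$
with integer coefficients, $z_0\ge1$, and $z_0+\sum_g|z_g|\le W$. For each such $x$ we fix one identity and set $\mathbf q_G(x)=(z_g/z_0)_{g\in G}\in\mathbb R^G$.

The family $\mathcal D$ consists of the empty set, all singletons, and all sets
$$\{x\mid x\text{ is spanned by }G\text{ and }\mathbf q_G(x)\in Q\},$$
where $Q$ is an intersection of at most $2D+1$ open or closed halfspaces of $\mathbb R^G$. Halfspaces cut only $O(n^D)$ different subsets out of $n$ points in $\mathbb R^D$, and these can be listed in polynomial time by constructing the dual arrangement (see [10]). Hence $\mathcal D$ can be computed in time $P^{O(1)}$ without knowing $k$.

For the rest of the section, $P$ is large and $X\subseteq[n]$ is a set of labels. Each $x\in X$ has $\mu_x\ge1$ items, all of them lie in one bin $\beta(x)$, and this assignment is extremal. Our goal is the next lemma.

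**Lemma 2.** *There are $E\subseteq X$ and $S_1,\dots,S_m\in\mathcal D$, with $m$ bounded by a computable function of $k$ and $\delta$, such that the sets $(S_t\cap X)\setminus E$ partition $X\setminus E$ and $\beta$ is constant on each of them. Moreover, $|E|\le P^\delta$, and $\mu_x<M$ for every $x\in E$.*

### 2.2 Robust sums and separation

Let $K=k+h+1$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\mathbb Z^k$. Moving an item with label $x$ to bin $j$ changes the loads and the cost by
$$\mathbf v(x,j)=\bigl(a_x(\mathbf e_j-\mathbf e_{\beta(x)}),\ (j-\beta(x))\,\mathbf c_x\bigr)\in\mathbb Z^K .$$
Its entries have absolute value at most $kP^h$.

Fix $U\subseteq X$ and a *list* $L\subseteq[k]$ with $\beta(U)\subseteq L$. A *move* is a vector $\mathbf v(x,j)$ with $x\in U$ and $j\in L$. Choose $\ell$, depending only on $k$ and $\delta$, such that
$$\sum_{t=1}^{\ell}\frac1{t+1}>\frac{16K(h+1)}{\epsilon}.$$
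A *realization* of a vector is a set of at most $\ell+1$ items with labels in $U$, together with one move for each of them, such that the moves sum to the vector. A vector is *robust* if it has $M$ realizations on pairwise disjoint item sets. The zero vector is robust, by the empty realization. If $\mu_x\ge M$, then every move of $x$ is robust.

The use of many disjoint sets with equal sums goes back to Erdős and Sárközy [7]. We need the following version.

**Lemma 3.** *Let $s=(\ell+1)MW$, and let $\mathbf v_1,\dots,\mathbf v_s$ be moves of $s$ different labels. Then there are $t\in[\ell]$ and indices $r_1,\dots,r_{t+1}\in[s]$ such that $\mathbf v_{r_1}+\dots+\mathbf v_{r_t}$ and $\mathbf v_{r_1}+\dots+\mathbf v_{r_{t+1}}$ are both robust.*

*Proof.* Choose $r_1,r_2,\dots$ independently and uniformly from $[s]$, and let $Y_t=\mathbf v_{r_1}+\dots+\mathbf v_{r_t}$. Write $H$ for entropy and put $\Delta_t=H(Y_t)-H(Y_{t-1})$. Since $H(Y_t\mid r_1)=H(Y_{t-1})$, the number $\Delta_t$ is the mutual information of $r_1$ and $Y_t$. In particular, it is non-negative.

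We have $\sum_{t\le\ell+1}\Delta_t=H(Y_{\ell+1})\le K(h+1)\log P$. By the choice of $\ell$, some $t\in[\ell]$ satisfies
$$(t+1)(\Delta_t+\Delta_{t+1})\le\tfrac{\epsilon}{8}\log P\le\tfrac18\log W .$$
It suffices to show, for $u\in\{t,t+1\}$, that $Y_u$ fails to be robust with probability less than $1/2$.

For each non-robust $\mathbf v$, take a maximal family of disjoint $u$-subsets of $[s]$ whose moves sum to $\mathbf v$, and let $F(\mathbf v)$ be its union. Then $|F(\mathbf v)|\le uM\le s/W$, and $F(\mathbf v)$ meets every $u$-subset with sum $\mathbf v$. For robust $\mathbf v$ let $F(\mathbf v)=\emptyset$. With $\pi=\Pr[r_1\in F(Y_u)]$ we get
$$\log s-\Delta_u=H(r_1\mid Y_u)\le1+\pi\log(s/W)+(1-\pi)\log s,$$
so $\pi\le(\Delta_u+1)/\log W$.

If $Y_u$ is not robust, then two of $r_1,\dots,r_u$ coincide or one of them lies in $F(Y_u)$. By symmetry, this has probability at most
$$\frac{u^2}{s}+u\pi\le\frac{u^2}{s}+\frac18+\frac{u}{\log W}<\frac12 .\qquad\square$$

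The second tool is an approximate Farkas lemma for integer relations.

**Lemma 4.** *Let $Z$ be a finite set of integer vectors, any $d+1$ of which have a relation of length at most $w$. Let $\mathbf u\in Z$ and $R\ge1$. Then at least one of the following holds.*

*(a) Some $w$-linear function $y$ on $Z$ has $\max y=R$ and $\min y>-1$.*

*(b) Some non-negative relation on $Z$ has a positive coefficient at $\mathbf u$ and length at most $C_dRw^3$, where $C_d$ depends only on $d$.*

*Proof.* Let $Y$ be the space of $w$-linear functions on $Z$. We first find a small subset of $Z$ from which all $w$-linear functions extend.

Let $Z_0$ be a maximal subset of $Z$ without a relation of length at most $w$. Then $|Z_0|\le d$. For each $\mathbf v\notin Z_0$, fix such a relation on $Z_0\cup\{\mathbf v\}$; its coefficient at $\mathbf v$ is nonzero. Hence a $w$-linear function on a set $Z'\supseteq Z_0$ is determined by its values on $Z_0$, and the fixed relations extend it to a function on $Z$. In particular, $\dim Y\le d$.

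Start with $Z'=Z_0$. If one of these extensions violates a relation of length at most $w$, add the support of that relation to $Z'$. This lowers the dimension of the space of $w$-linear functions on $Z'$. After at most $d$ steps we reach a set $Z_1$ with $|Z_1|\le d+dw$ such that every $w$-linear function on a superset of $Z_1$ extends to a member of $Y$.

Now suppose that (a) fails. Then every $y\in Y$ with $\max y>0$ has $\min y\le-(\max y)/R$. Applying this to $-y$ when necessary, we get $\max y\ge\|y\|_\infty/R$ for all $y\in Y$. Let $\hat{\mathbf v}\in Y^*$ denote evaluation at $\mathbf v$. By the separation theorem, $\pm\hat{\mathbf v}/R$ lies in the convex hull of $\hat Z=\{\hat{\mathbf v}\mid\mathbf v\in Z\}$ for every $\mathbf v\in Z$.

Choose from $\hat Z$ a basis of $Y^*$ of maximum volume. By Cramer's rule, every element of $\hat Z$ has coordinates in $[-1,1]$ in this basis. For each basis vector $\hat{\mathbf b}$, Carathéodory's theorem writes each of $\pm\hat{\mathbf b}/R$ as a convex combination of at most $d+1$ elements of $\hat Z$. Let $Z_2\subseteq Z$ consist of the at most $2d(d+1)$ vectors used. Then every $-\hat{\mathbf v}$ is a non-negative combination of $\hat Z_2$ with coefficient sum at most $dR$.

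Let $Z_3=Z_1\cup Z_2\cup\{\mathbf u\}$ and $g=|Z_3|=O_d(w)$. Adding up the identities $\hat{\mathbf v}+(-\hat{\mathbf v})=0$ over $\mathbf v\in Z_3$ gives a real vector $\xi$ on $Z_3$ that is orthogonal to $Y$. All its entries are at least 1, and $\|\xi\|_1\le g(1+dR)$.

By the choice of $Z_1$, the vector $\xi$ is orthogonal to all $w$-linear functions on $Z_3$. So $gw\,\xi$ is a real combination of at most $g$ relations on $Z_3$ of length at most $w$. Rounding the coefficients to the nearest integers changes this vector by at most $gw/2$ in $\ell_1$-norm. The result is a relation that is positive on all of $Z_3$ and has length $O_d(Rw^3)$. □

### 2.3 The decomposition

**Main idea.** An extremal assignment admits no improving combination of robust vectors. Lemma 4 therefore gives a price for each label in each bin, such that almost every label lies in a nearly cheapest bin. Price differences respect the short relations among the vectors $\mathbf p_x$, so they are linear in a space whose dimension is independent of $k$. If the prices of a label differ noticeably, its list gets shorter. On the remaining labels, the number of short sums of moves drops by a power of $P$, which can happen only a bounded number of times.

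Let $\Sigma_q(U,L)$ be the set of all sums of at most $q$ moves, with repetitions allowed.

**Lemma 5.** *Let $\beta(U)\subseteq L$ and $|L|\ge2$. There is a set $E_U\subseteq U$ of fewer than $2s$ labels, all with $\mu_x<M$, such that $U'=U\setminus E_U$ satisfies the following. Either $|U'|\le h$, or there are functions $\theta_j:U'\to\mathbb R$ for $j\in L$, each $W$-linear with respect to the vectors $\mathbf p_x$, such that:*

*(i) $\theta_{\beta(x)}(x)-\theta_j(x)\le1$ for all $x\in U'$ and $j\in L$;*

*(ii) the set $U''=\{x\in U'\mid\theta_j(x)-\theta_{j'}(x)\le1\text{ for all }j,j'\in L\}$ satisfies, for every $q\in[W]$,*
$$|\Sigma_q(U,L)|\ge\frac{q}{2\ell+2}\,\bigl|\Sigma_{\lfloor q/2\rfloor}(U'',L)\bigr| .$$

*Proof.* Call $x\in U$ *regular* if each of its moves is a difference of two robust vectors. Labels with $\mu_x\ge M$ are regular. Fewer than $s$ labels are irregular: otherwise, Lemma 3 applied to one offending move of each of $s$ such labels gives a contradiction. If at most $h$ labels are regular, let $E_U$ be the set of irregular labels, and we are done.

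Otherwise fix distinct $j_0,j_1\in L$. For every $j\in L$,
$$\mathbf v(x,j)-\mathbf v(x,j_0)=\bigl(a_x(\mathbf e_j-\mathbf e_{j_0}),\ (j-j_0)\,\mathbf c_x\bigr). \tag{2}$$
The right-hand side is a linear function of $\mathbf p_x$ and does not involve $\beta(x)$. Take $h+1$ regular labels and integers $z_x$ as in (1), and put
$$\mathbf u=\sum_xz_x\bigl(\mathbf v(x,j_1)-\mathbf v(x,j_0)\bigr).$$
The load part of $\mathbf u$ is zero. Its cost part is nonzero, and we may assume that it is lexicographically positive. Also, $\mathbf u$ is a signed sum of at most $4W$ robust vectors.

Let $Z$ consist of $\mathbf u$ and all robust vectors. All entries are at most $P^{h+1}$ in absolute value. By Lemma 1, we can apply Lemma 4 with $d=(h+3)K/\epsilon$, $w=5W$ and $R=5W^2$.

Suppose that (b) holds. The relation has length at most $625C_dW^5<M/(\ell+1)$. We realize its terms other than $\mathbf u$ one after another, with their multiplicities. Fewer than $M$ items are ever used, so the next robust vector always has a realization on unused items. Performing all these moves changes loads and cost by a negative multiple of $\mathbf u$. This contradicts extremality.

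Hence there is a $5W$-linear function $y$ on $Z$ with $\max y=5W^2$ and $\min y>-1$. For each regular $x$ and each $j\in L$, fix a representation $\mathbf v(x,j)=\mathbf r-\mathbf r'$ by robust vectors, and put $\bar y(x,j)=y(\mathbf r)-y(\mathbf r')$. Note that $\bar y(x,\beta(x))=0$.

Call a regular label $x$ *misplaced* if $\bar y(x,j)<-1$ for some $j\in L$. If $\mu_x\ge M$, then $\bar y(x,j)=y(\mathbf v(x,j))>-1$, so $x$ is not misplaced. Suppose that $s$ labels are misplaced. By Lemma 3, some sum of $t\in[\ell]$ moves with $\bar y<-1$ is robust. This is a relation of length at most $2\ell+1\le5W$ on $Z$. So $y<-1$ on that sum, which is impossible.

Let $E_U$ consist of the irregular and the misplaced labels, and define
$$\theta_j(x)=\bar y(x,j)-\bar y(x,j_0).$$
By (2), a relation of length at most $W$ on the vectors $\mathbf p_x$ with $x\in U'$ yields a vanishing signed sum of at most $4W$ robust vectors. Thus $\theta_j$ is $W$-linear. Since $\theta_j(x)-\theta_{\beta(x)}(x)=\bar y(x,j)$, property (i) holds.

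For (ii), observe that some robust $\mathbf r^*$ has $|y(\mathbf r^*)|>W$. This is clear if $y$ attains its maximum at a robust vector. Otherwise it attains it at $\mathbf u$, which is a signed sum of at most $4W$ robust vectors. Consider the translates
$$c\,\mathbf r^*+\Sigma_{\lfloor q/2\rfloor}(U'',L),\qquad c\in\mathbb Z,\quad 0\le c\le\frac{q}{2\ell+2}.$$
They lie in $\Sigma_q(U,L)$, because $\mathbf r^*$ is a sum of at most $\ell+1$ moves. If the translates for $c\ne c'$ meet, we obtain a vanishing signed sum of at most $3W$ robust vectors. All moves of labels in $U''$ have $|\bar y|\le1$, so applying $y$ gives $|c-c'|\,|y(\mathbf r^*)|\le q\le W$. This is a contradiction. The translates are therefore disjoint, and (ii) follows. □

*Proof (of Lemma 2).* We build a tree whose nodes are pairs $(U,L)$ with $\beta(U)\subseteq L$. The root is $(X,[k])$, and a node is treated as follows.

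1. If $|L|=1$, the node is a leaf.
2. Otherwise apply Lemma 5 and add $E_U$ to $E$. If $|U'|\le h$, the node is a leaf.
3. Otherwise partition $U'$ according to which of the inequalities $\theta_j(x)-\theta_{j'}(x)\le1$, for $j,j'\in L$, are true. Each nonempty part becomes a child. Its list consists of those $j$ for which the inequality holds for all $j'\in L$.

By (i), the list of a child contains the bins of all its labels. A node has at most $2^{k^2}$ children, and only the child $U''$ keeps the whole list.

**Size of the tree.** Let $\nu=2(h+1)K/\epsilon+1$. Suppose that consecutive nodes $U_0,\dots,U_\nu$ on a path have the same list $L$. Put $q_t=\lfloor W/2^t\rfloor$. As $P$ is large, $q_t/(2\ell+2)\ge P^{\epsilon/2}$ for $t\le\nu$, and $|\Sigma_W(U_0,L)|\le(2WkP^h+1)^K\le P^{(h+1)K}$. By (ii),
$$1\le|\Sigma_{q_\nu}(U_\nu,L)|\le P^{(h+1)K-\nu\epsilon/2}<1,$$
a contradiction. So the depth is at most $k\nu$, and the number of nodes is bounded in terms of $k$ and $\delta$. Each node adds fewer than $2(\ell+1)W^7$ labels to $E$, all with $\mu_x<M$. Hence $|E|\le P^{8\epsilon}\le P^\delta$.

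**Describing the leaves.** Every label of $X\setminus E$ lies in exactly one leaf. For a leaf created in step 2 we use at most $h$ singletons.

Let $U$ be a nonempty leaf created in step 1, so that $\beta$ is constant on $U$. Let $G\subseteq U$ be a maximal set whose vectors $\mathbf p_g$ have no relation of length at most $W$. Then $1\le|G|\le D$, and $G$ spans every label of $U$.

Let $x\in X\setminus E$ be any label spanned by $G$, and suppose that $x$ belongs to a proper ancestor of $U$. The functions $\theta_j$ of this ancestor are defined on $G\cup\{x\}$ and are $W$-linear. Therefore
$$\theta_j(x)=\sum_{g\in G}\mathbf q_G(x)_g\,\theta_j(g).$$
So whether $x$ passes to the next node on the path to $U$ is decided by at most $k^2$ strict or non-strict linear inequalities in $\mathbf q_G(x)$. By induction along the path,
$$U=\{x\in X\setminus E\mid x\text{ is spanned by }G\text{ and }\mathbf q_G(x)\in Q\},$$
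where $Q\subseteq\mathbb R^G$ is defined by at most $k^3\nu$ such inequalities.

Take a large simplex containing all points $\mathbf q_G(x)$. Cut it by the hyperplanes defining $Q$ and pass to the barycentric subdivision. The part of $Q$ in the large simplex is then a disjoint union of relatively open simplices, whose number is bounded in terms of $k$ and $\delta$. Each of them is an intersection of at most $2D+1$ halfspaces, so it defines a set $S\in\mathcal D$. The corresponding sets $(S\cap X)\setminus E$ partition $U$. □

*Proof (of Theorem 1).* Give every item its own label and let $P=\max(N,2)$. If $P$ is not large, the number of items is bounded by a function of $k$, and we use singletons. Otherwise apply Lemma 2 to $X=[n]$ and an extremal assignment with the given loads. □

## 3 Parameterized complexity of Bin Packing

Section 3.1 derives the reductions to CLIQUE from the decomposition. Section 3.2 proves the hardness part of Theorem 2, and Section 3.3 proves Proposition 1.

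### 3.1 Membership in W[1]

A *sum system* consists of variables, each with at most $\Delta$ possible values, and constraints. Each constraint requires a sum of terms to be equal to, or at most, a given integer. A *term* is a tabulated integer function of at most three variables with absolute value at most $\Delta$.

**Lemma 6.** *A sum system with $r$ terms in total can be transformed in time $(r\Delta)^{O(1)}$ into a graph that has a clique of size $r$ if and only if the system has a solution.*

*Proof.* A vertex consists of a term, values for its variables, and an integer in $[-r\Delta,r\Delta]$. The integer stands for the sum of the preceding terms of the same constraint. For a first term we require it to be 0, and for a last term we require the resulting total to satisfy the constraint.

Vertices of the same term are not adjacent. Vertices of different terms are adjacent unless they disagree on a variable, or they belong to consecutive terms of a constraint and have inconsistent partial sums. The cliques of size $r$ then describe exactly the solutions. □

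**Lemma 7.** *For every fixed rational $\delta>0$, there is a parameterized reduction from* UNARY BIN PACKING *on $\delta$-repetitive instances to* CLIQUE.

*Proof.* We may assume that all sizes are at most $B$ and that $N\le kB$. Use one label for each distinct size, let $m_x$ be the number of items with label $x$, and put $P=B$. If $P$ is not large, the instance has size bounded in terms of $k$, and we solve it directly.

Let $\mathcal D'$ consist of all intersections of a set in $\mathcal D$ with an interval of labels. For $S\in\mathcal D'$, let $A(S)$ be the set of sums $\sum_{x\in S}\kappa_xa_x$ with non-negative integers $\kappa_x$. Here we require $\kappa_x\le m_x$ if $|S|=1$, and $\kappa_x\le m_x/k$ otherwise. All sets $A(S)$ can be computed in polynomial time by the one-dimensional dynamic program for SUBSET SUM.

**The system.** Let $r$ be a sufficiently large computable function of $k$. For $t\in[r]$ and $j\in[k]$ we introduce variables $S_t\in\mathcal D'$, $j_t\in[k]$ and $z_{t,j}\in\{0,\dots,N\}$. The constraints are:

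1. $|S_t\cap S_{t'}|=0$ for $t\ne t'$, and $\sum_t|S_t|=n$;
2. $j=j_t$ or $z_{t,j}\in A(S_t)$, for all $t$ and $j$;
3. $\sum_jz_{t,j}=\sum_{x\in S_t}m_xa_x$ for all $t$;
4. $\sum_tz_{t,j}\le B$ for all $j$.

The right-hand side of constraint 3 is a single term, and constraint 2 is expressed by an indicator term. So this is a sum system whose number of terms depends only on $k$. By Lemma 6, it remains to show that the system is solvable if and only if the items can be packed.

**Direction $\Rightarrow$.** In a solution, the sets $S_t$ partition the labels. For each $t$ and each $j\ne j_t$, give bin $j$ items with labels in $S_t$ and total size $z_{t,j}$, as provided by the definition of $A(S_t)$. Enough items are available. If $|S_t|\ne1$, this is because each bin takes at most a $1/k$ fraction of each label. If $|S_t|=1$, it follows from constraint 3.

Put the remaining items of $S_t$ into bin $j_t$. Their total size is $z_{t,j_t}$ by constraint 3, and the packing is feasible by constraint 4.

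**Direction $\Leftarrow$.** Take an extremal assignment with the loads of a feasible packing. For two bins $j\ne j'$, at most $h$ labels have at least $W$ items in both. Indeed, otherwise choose $h+1$ such labels and integers $z_x$ as in (1). Move $z_x$ items with label $x$ from $j$ to $j'$, where a negative number means the opposite direction. This preserves the loads and changes the cost, so one of $z$ and $-z$ lowers the cost.

Call a label *special* if its size is rare, or if it has at least $W$ items in each of two bins. There are at most $k+hk^2$ special labels. Let $X$ be the set of the others. For $x\in X$, some bin $\beta(x)$ contains
$$\mu_x\ge m_x/k\ge B^\delta/k\ge M$$
items with label $x$. Every other bin contains fewer than $W\le m_x/k$ of them.

Apply Lemma 2 to the restriction of the assignment to these $\mu_x$ items for each $x\in X$. Since $\mu_x\ge M$, the set $E$ is empty. Intersect the resulting sets with the maximal intervals contained in $X$, and add a singleton for each special label. This partitions $[n]$ into sets from $\mathcal D'$, whose number is bounded by a computable function of $k$. We take $r$ to be this bound and pad with empty sets.

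Let $z_{t,j}$ be the load that $S_t$ contributes to bin $j$. Let $j_t$ be the common value of $\beta$ on $S_t$, or arbitrary if $S_t$ is empty or special. All constraints are satisfied. □

*Proof (of Corollary 1).* Apply Theorem 1 with $\delta/2$. For $t\le f(k)$ we use a variable whose value is a set $S_t\in\mathcal D$ together with a bin. For $u\le N^{\delta/2}$ we use a variable whose value is an item $e_u$ together with a bin. Here $e_u$ may be a dummy of size 0 that belongs to no set.

We require that the real items $e_u$ are distinct and that, for all $t\ne t'$,
$$|S_t\cap S_{t'}|=\sum_u[e_u\in S_t\cap S_{t'}],\qquad \sum_t\Bigl(|S_t|-\sum_u[e_u\in S_t]\Bigr)+\sum_u[e_u\text{ is real}]=n .$$
Let $E$ be the set of real $e_u$. These conditions say that the sets $S_t\setminus E$ partition the items outside $E$.

The load of a bin is a sum of terms of the same kind, with sizes in place of cardinalities, and we require it to be at most $B$. By Theorem 1, this system is solvable exactly if the items can be packed. It has at most $g(k)N^\delta$ terms for a computable $g$, so Lemma 6 applies. □

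### 3.2 Hardness with repeated sizes

The following reduction uses the layout of [8], with a bin for each clique vertex, a bin for each pair, and one bin for the rest. We arrange it so that every item can be duplicated many times. Together with Lemma 7, it proves Theorem 2.

**Lemma 8.** UNARY BIN PACKING *on $\delta$-repetitive instances is* W[1]*-hard for every $\delta\le1/13$.*

*Proof.* We reduce from CLIQUE. Let the graph have vertex set $[n]$ and at least one edge, and let $k\ge3$ be the clique size. We first construct items and exact bin targets in $\mathbb Z^6$.

**Item sizes.** There are classes $T_{i,j}$ for $i,j\in[k]$ and $S_{i,j}$ for $i<j$. Give each class $C$ its own power $\rho(C)$ of $k+1$.

For $i<j$, the classes $T_{i,j}$, $T_{j,i}$ and $S_{i,j}$ form a *group*. Number the groups by distinct positive integers, and let $\gamma(C)$ be the number of the group of $C$. Put $\gamma(T_{i,i})=0$. The *tag* of a class is $\boldsymbol\tau(C)=(1,\gamma(C),\gamma(C)^2,\rho(C))$.

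Let $\boldsymbol\phi(x)=(x,x^2)$. Let $w_{i,j}=1$ for $i<j$ and $w_{i,j}=n+1$ for $i>j$, and let $w_i=\sum_{j\ne i}w_{i,j}$. The classes consist of the vectors
$$\begin{aligned}
\mathbf t_{i,j}(x)&=\bigl(\boldsymbol\tau(T_{i,j}),\ w_{i,j}\boldsymbol\phi(x)\bigr)&&\text{for }i\ne j,\ x\in[n],\\
\mathbf t_{i,i}(x)&=\bigl(\boldsymbol\tau(T_{i,i}),\ -w_i\boldsymbol\phi(x)\bigr)&&\text{for }x\in[n],\\
\mathbf s_{i,j}(x,y)&=\bigl(\boldsymbol\tau(S_{i,j}),\ -\boldsymbol\phi(x)-(n+1)\boldsymbol\phi(y)\bigr)&&\text{for }i<j\text{ and adjacent }x,y.
\end{aligned}$$
Let $\sigma$ be the sum of the absolute values of all their entries. We take $\mu=2\sigma+1$ copies of each vector.

**Bin targets.** There are $k'=k+\binom k2+1$ bins.

- For $i\in[k]$, the target $\mathbf q_i$ is $\bigl(\sum_{j\in[k]}\boldsymbol\tau(T_{i,j}),0,0\bigr)$.
- For $i<j$, the target $\mathbf b_{i,j}$ is the sum of all items of the corresponding group, minus $\bigl(\boldsymbol\tau(T_{i,j})+\boldsymbol\tau(T_{j,i})+\boldsymbol\tau(S_{i,j}),0,0\bigr)$.
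- The last target $\mathbf r$ is chosen so that the sum of all targets equals the sum of all items.

We claim that the graph has a clique of size $k$ if and only if all targets can be met exactly.

**Direction $\Rightarrow$.** Let $x_1,\dots,x_k$ be a clique. Bin $\mathbf q_i$ receives one copy of $\mathbf t_{i,j}(x_i)$ for each $j\in[k]$. Bin $\mathbf b_{i,j}$ receives its whole group except for one copy each of $\mathbf t_{i,j}(x_i)$, $\mathbf t_{j,i}(x_j)$ and $\mathbf s_{i,j}(x_i,x_j)$. These bins meet their targets, so the remaining items sum to $\mathbf r$.

**Direction $\Leftarrow$.** Let $\gamma$ be the number of the group of $\mathbf b_{i,j}$. The first three coordinates show that $\sum(\gamma(C)-\gamma)^2=0$, where the sum is over the items in this bin. So the bin contains only items of its own group, and it misses exactly three of them.

By the fourth coordinate, the missing items have the form $\mathbf t_{i,j}(x_{i,j})$, $\mathbf t_{j,i}(x_{j,i})$ and $\mathbf s_{i,j}(x,y)$. The fifth coordinate gives $x_{i,j}+(n+1)x_{j,i}=x+(n+1)y$. Hence $x_{i,j}=x$ and $x_{j,i}=y$ are adjacent.

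Bin $\mathbf q_i$ contains $k$ items, and by the fourth coordinate it contains one from each class $T_{i,j}$. For $j\ne i$ this must be $\mathbf t_{i,j}(x_{i,j})$. Let the remaining item be $\mathbf t_{i,i}(x_i)$. The last two coordinates give
$$\sum_{j\ne i}w_{i,j}(x_{i,j}-x_i)^2=0 .$$
Thus $x_{i,j}=x_i$ for all $j\ne i$, and $x_1,\dots,x_k$ form a clique.

**Encoding.** Let $\Omega=\mu^2$, and encode a vector $(u_1,\dots,u_6)$ by $\sum_tu_t\Omega^{6-t}$. Every target and every sum of items has entries of absolute value at most $\mu\sigma<\Omega/2$, so the encoding is injective on these vectors. Items and targets have a positive first coordinate, so their codes lie in $[1,\Omega^6]$.

Put $B=2\Omega^6+1$. For each target, add one item whose size is $B$ minus the code of the target. These $k'$ items are larger than $B/2$, and the total size is $k'B$. So a packing into $k'$ bins has one added item in each bin and fills all bins exactly. It therefore exists if and only if the targets can be met.

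We have $B=2\mu^{12}+1\le\mu^{13}$, so only the $k'$ added items can have rare sizes. Finally, $\mu$ is at most $n^5$ times a computable function of $k$, so the unary instance can be written down in FPT time. □

### 3.3 A space bound for all instances

*Proof (of Proposition 1).* Let $a_1,\dots,a_n$ be the sizes of the items, and assume $k\le n$. We try all load vectors $(L_1,\dots,L_k)$ with $0\le L_j\le\min(B,N)$. Let $c\le k^n$ be the number of assignments with these loads.

Let $p>N+1$ be a prime. For $|e|\le N$, the sum $\sum_{\xi\in\mathbb F_p^*}\xi^e$ equals $-1$ if $e=0$ and equals 0 otherwise. Expanding the product therefore gives
$$\sum_{\xi_1,\dots,\xi_k\in\mathbb F_p^*}\ \prod_{j=1}^k\xi_j^{-L_j}\ \prod_{i=1}^n\bigl(\xi_1^{a_i}+\dots+\xi_k^{a_i}\bigr)=(-1)^kc\qquad\text{in }\mathbb F_p .$$
If $c\ne0$, then one of the first $kn$ primes above $N+1$ does not divide $c$. These primes are bounded by a polynomial in $N$, and the left-hand side can be evaluated while storing $O(k)$ numbers of polynomial magnitude. This proves the space bound.

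Directed reachability, with constant parameter, belongs to XNLP. A parameterized logspace reduction to UNARY BIN PACKING would map it in logarithmic space to instances with a bounded number of bins. These can be solved in logarithmic space, so L = NL would follow. □
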